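# Adversarial Thermodynamics with Finitely Many Relaxation Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcos, Faist, Sagawa and Oppenheim showed that Rényi divergences determine both the risk-adjusted value of extractable work and the reliability of reaching a work target. Their protocols are quasi-static. We solve both problems for protocols with $N$ stages, each a quench followed by Markovian relaxation obeying detailed balance. The system is finite-dimensional, classical or quantum, and starts in a full-rank state. Work is defined by energy measurements. For risk aversion $r>0$, the optimal certainty equivalent is $(r_N/r)D_{1/(1+r_N)}$, where $r_N=r[1-(r/(1+r))^N]$, up to an additive constant that depends only on $r$. For many independent copies under joint control, the optimal failure exponent is the quasi-static formula with the risk parameter restricted to $[0,N]$, and a state-independent protocol attains it. The quasi-static reliability indexed by $r>0$ therefore needs exactly $\lceil r\rceil$ stages, whereas no fixed number of stages attains the corresponding certainty equivalent per copy. A risk-neutral agent asymptotically loses only the $N$-fold iterated logarithm of the number of copies.

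---

*Introduction.* The nonequilibrium free energy bounds the mean work that a system can deliver. In a small engine the work fluctuates, so the best way to run the engine also depends on how its user values the fluctuations.

Arcos, Faist, Sagawa and Oppenheim [1] solved this control problem by mapping a Szilard-type engine to Kelly gambling. An agent with exponential utility and risk parameter $r$ values the optimal work at a Rényi divergence of order $1/(1+r)$. Among protocols repeated identically over many rounds, the same family also gives the best exponent for reaching a prescribed yield. Each of these protocols contains a quasi-static stroke, which is a limit of infinitely many control steps.

Here we determine what can be achieved with $N$ steps. We optimize over all energy levels, all detailed-balance relaxation rates and all waiting times, and we allow joint control of many copies. Both problems have closed-form answers, and the per-round results of Ref. [1] are recovered as $N\to\infty$. At finite $N$ the two criteria separate. Optimal reliability is reached after a finite number of stages, equal to the risk parameter rounded up. A risk-averse agent, by contrast, loses an extensive amount of certainty-equivalent work at every fixed $N$.

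Several lines of work are related to ours. Refs. [2,3] treat the underlying betting problem. Ref. [4] found the failure exponent of work extraction from quantum states under unrestricted thermal operations, which is the $N\to\infty$ limit of our exponent. Refs. [5,6] studied the mean dissipation of stepwise protocols. Refs. [7,8] studied their work fluctuations and tail probabilities when the steps are many and small. Ref. [9] showed that collective control can make dissipation subextensive. State-independent work extraction is developed in Refs. [10,11], and Ref. [12] examines its reliability under Gibbs-preserving operations. Our proofs borrow the Schur–Weyl measurement of Ref. [13] and adapt the entropy-difference lemma of Ref. [14]. To our knowledge, the optimal risk-sensitive work and the optimal failure exponent at a fixed number of stages have not been obtained before.

*The $N$-stage adversarial engine.* Set $k_BT=1$. Bob fixes a Hamiltonian $H_0$ on a finite-dimensional system, and Charlie prepares a full-rank state $\rho$. We shift every Hamiltonian $H_k$ so that $Q_k=e^{-H_k}$ has unit trace, and write $Q=Q_0$.

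Alice runs $N\ge1$ stages. In stage $k$ she quenches to a Hamiltonian $H_k$ of her choice. The system then relaxes for a time $t_k\in[0,\infty]$ under a time-independent Lindblad dissipator $\mathcal L_k$. She may choose any dissipator obeying detailed balance,

$$
\mathcal L_k(Q_kA)=Q_k\,\mathcal L_k^\dagger(A)\qquad\text{for all }A. \tag{1}
$$

At the end she quenches back to $H_0$. The Hamiltonians need not commute. There is no feedback and no additional coherent driving.

The energy is measured projectively just before and just after each quench, and the extracted work is the sum of the energy drops. Let $E_k,E_k'$ be the values of $H_k$ at the start and end of stage $k$, and let $E_{\rm in},E_{\rm out}$ be the first and last values of $H_0$. Then

$$
W=E_{\rm in}-E_{\rm out}+\sum_{k=1}^N(E_k'-E_k). \tag{2}
$$

Let $\mathcal P_k$ be the pinching onto the eigenspaces of $H_k$. The law of $W$ depends on $\rho$ only through $P=\mathcal P_0(\rho)$. Since $P$ and $Q$ commute, we treat them as probability distributions.

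Every classical jump process with rates satisfying $Q_k(x)\kappa_{x\to y}=Q_k(y)\kappa_{y\to x}$ obeys Eq. (1), with jump operators $\sqrt{\kappa_{x\to y}}\,|y\rangle\langle x|$. The multi-level engine of Ref. [1] is thus the classical, $N\to\infty$ case, with $Q^B=Q$. For a classical engine all our constructions are classical, so the theorems below also hold within the classical model.

Define the Rényi divergence and the tilted distributions by

$$
D_\alpha(P\|Q)=\frac{\ln\sum_xP(x)^\alpha Q(x)^{1-\alpha}}{\alpha-1},\qquad G_s\propto P^{\frac1{1+s}}Q^{\frac s{1+s}}\quad(s>-1),
$$

with $D_1=D$ the relative entropy.

For $n$ copies, the state is $\rho^{\otimes n}$, Bob's Hamiltonian is additive, and Alice acts on all copies jointly. We then assume $\rho\ne Q$, so that $K=D(\rho\|Q)>0$. Let $P_n$ be $\rho^{\otimes n}$ pinched by the total energy. For every $\alpha>0$, the quantity $D_\alpha(P_n\|Q^{\otimes n})/n$ converges to the sandwiched divergence [15]

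$$
\widetilde D_\alpha(\rho\|Q)=\frac1{\alpha-1}\ln\operatorname{Tr}\Big(Q^{\frac{1-\alpha}{2\alpha}}\rho\,Q^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha .
$$

For a classical engine this equals $D_\alpha(P\|Q)$. We write

$$
F(s)=s\,\widetilde D_{\frac1{1+s}}(\rho\|Q),\qquad s>-1. \tag{3}
$$

The function $F$ is strictly concave, and $F'$ decreases from $K$ to $0$ on $[0,\infty)$ (Appendix A).

*Utility maximization with $N$ stages.* An agent with utility $(1-e^{-rW})/r$ assigns a protocol the certainty equivalent

$$
W_{CE}=-\frac1r\ln\mathbb E\,e^{-rW},
$$

which is $\mathbb EW$ at $r=0$. For $r>-1$ the quasi-static optimum is $D_{1/(1+r)}(P\|Q)$ [1]. Let $W_{CE}^{(N)}$ be the supremum over $N$-stage protocols. For $r>0$ put

$$
\theta=\frac r{1+r},\qquad r_N=r(1-\theta^N)=\theta+\theta^2+\dots+\theta^N .
$$

Note that $r_N<\min\{r,N\}$.

**Theorem 1.** *For every finite-dimensional system with a full-rank state, every $r>0$ and every $N\ge1$,*

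$$
\boxed{\;0\le\frac{r_N}{r}\,D_{\frac1{1+r_N}}(P\|Q)-W_{CE}^{(N)}\le3+\ln\Big(1+\frac1r\Big).\;} \tag{4}
$$

The gap in Eq. (4) is independent of the system and of $N$. The theorem therefore applies to arbitrarily large and correlated systems. For $n$ independent copies, it shows that the optimal certainty equivalent per copy tends to $F(r_N)/r$.

The upper bound on $W_{CE}^{(N)}$ is proved in Appendix B. It holds because a rare fluctuation of the bath can undo a relaxation stage. The relative-entropy cost of this fluctuation is at most the entropy the stage would have produced. A stage that dissipates little is therefore unreliable.

The lower bound is proved in Appendix C. It is achieved by complete thermalization at the energies

$$
H_k=H_0-\ln\Big[1+\theta^{\,k+r}\,\big(G_{r_N}/Q\big)^{1-\theta^{N+1-k}}\Big],\qquad k=1,\dots,N. \tag{5}
$$

The optimal bet of Ref. [1] reappears here, at the reduced risk parameter $r_N$.

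The cost of having few stages depends sharply on the sign of $r$. For $n$ copies define the loss

$$
L_n=D_{\frac1{1+r}}(P_n\|Q^{\otimes n})-W_{CE}^{(N)},
$$

and let $\ln^{(N)}$ denote the logarithm iterated $N$ times.

**Theorem 2.** *Let $\rho\neq Q$ have full rank, and fix $N\ge1$ and $r>-1$. As $n\to\infty$,*

$$
\boxed{\;
\begin{aligned}
&L_n/n\to\big[F(r)-F(r_N)\big]/r>0 &&\text{if } r>0,\\
&L_n/\ln^{(N)}n\to1 &&\text{if } r=0,\\
&0\le L_n\le(\ln2)/|r| &&\text{if } -1<r<0.
\end{aligned}\;} \tag{6}
$$

The first line follows from Theorem 1. The other two are proved in Appendix D.

Theorem 1 also allows $N$ to grow with $n$. For classical copies and $r>0$, concavity of $F$ gives

$$
n\theta^NF'(r)\le L_n\le n\theta^NK+3+\ln(1+1/r).
$$

The loss thus stays bounded exactly when $N\ge\ln n/\ln(1+1/r)-O(1)$.

*Reliability with $N$ stages.* Now let Alice aim for work at least $nR$ from $n$ copies. Let $\varepsilon_n$ be the infimum of $\Pr(W<nR)$ over all $N$-stage protocols.

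**Theorem 3.** *Let $\rho\neq Q$ have full rank, and fix $N\ge1$. For $0<R<K$,*

$$
\boxed{\;\lim_{n\to\infty}-\frac1n\ln\varepsilon_n=\max_{0\le s\le N}\,s\Big[\widetilde D_{\frac1{1+s}}(\rho\|Q)-R\Big].\;} \tag{7}
$$

*For $R>K$,*

$$
\lim_{n\to\infty}-\frac1n\ln(1-\varepsilon_n)=\sup_{-1<s\le0}\,s\Big[\widetilde D_{\frac1{1+s}}(\rho\|Q)-R\Big]. \tag{8}
$$

*Both exponents are attained by protocols that depend only on $H_0$, $n$, $N$ and $R$.*

The proof is in Appendices E and F. Equation (7) has the form of the random-coding exponent for list decoding [16], with $N$ in place of the list size. Here it is exact at every rate in $(0,K)$. The right side of Eq. (8) is the known strong converse exponent of hypothesis testing [17]. What we add above $K$ is that one relaxation stage attains it.

Each target $R\in(0,K)$ equals $F'(r)$ for a unique $r>0$. Without the constraint $s\le N$, Eq. (7) would give $F(r)-rF'(r)$, the exponent of Refs. [1,4]. For a classical engine these are the values $R=D(G_r\|Q)$ and $D(G_r\|P)$ found in Ref. [1]. Strict concavity of $F$ now gives

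$$
\boxed{\;\text{the quasi-static exponent at }R=F'(r)\text{ is attainable}\iff N\ge r.\;} \tag{9}
$$

In the quasi-static limit, the failure exponent is the Legendre transform of $r$ times the optimal certainty equivalent per copy. This relation fails at every finite $N$. By Theorem 1 the transform is $\sup_{r>0}[F(r_N)-rR]$. For $0<R<K$ the bracket is positive at small $r$ and tends to $-\infty$, so the supremum is attained at some $r>0$. Since $r_N<\min\{r,N\}$, it is strictly smaller than Eq. (7).

As an example, take $Q=(1/2,1/2)$ and $P=(0.9,0.1)$, so that $K\approx0.368$. An agent with $r=1$ values each copy at $0.140$ with one stage, $0.187$ with two, and $0.223$ quasi-statically. Yet one stage already attains the quasi-static failure exponent for every target between $F'(1)\approx0.131$ and $K$.

*Conclusions.* We have extended both optimization principles of Ref. [1] to any finite number of detailed-balance relaxation stages, for classical and quantum systems. Rényi divergences still govern the answers, but only orders at least $1/(N+1)$ occur. The risk parameter also acquires a second operational meaning: rounded up, it counts the stages needed for optimal reliability.

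Our results count stages and place no limit on their duration. The optimal protocols require many-body control, and we leave open what local interactions can achieve. The upper bounds use the fact that a stage is the square of a detailed-balance channel, so they do not apply to general thermal operations.

## Appendix A. Review of tilted distributions

For $s>-1$ and any distribution $\sigma$, substituting the definition of $G_s$ gives

$$
\sum_xP(x)\Big(\frac{G_s(x)}{Q(x)}\Big)^{-s}=e^{-sD_{1/(1+s)}(P\|Q)}, \tag{A1}
$$

$$
D(\sigma\|P)+sD(\sigma\|Q)=sD_{\frac1{1+s}}(P\|Q)+(1+s)D(\sigma\|G_s). \tag{A2}
$$

We also use the betting bound of Refs. [1,2]. For $r>-1$ and any distribution $A$, the payoff $\ln[A(x)/Q(x)]$ with $x\sim P$ has certainty equivalent at most $D_{1/(1+r)}(P\|Q)$.

By Eq. (A2),

$$
F(s)=\lim_{n\to\infty}\frac1n\min_\sigma\big[D(\sigma\|P_n)+sD(\sigma\|Q^{\otimes n})\big].
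$$

Hence $F$ is concave and nondecreasing. The choice $\sigma=Q^{\otimes n}$ bounds it above by $-\ln\lambda_{\min}(\rho)$. Since $\rho$ and $Q$ are positive definite, $F$ is real-analytic, with $F'(0)=K>0$. It is therefore strictly concave, and $F'$ is positive and tends to $0$ at infinity.

**Lemma 1.** *Let $(p,q)$ be a sequence, indexed by $n$, of pairs of positive distributions with $D_\alpha(p\|q)/n\to\widetilde D_\alpha(\rho\|Q)$ for all $\alpha>0$. Let $G_s$ be their tilted distribution, for a fixed $s>-1$. Then, in $G_s$-probability,*

$$
\frac1n\ln\frac{G_s}{q}\to F'(s),\qquad \frac1n\ln\frac{G_s}{p}\to F(s)-sF'(s). \tag{A3}
$$

*Proof.* Put $\psi(\alpha)=(\alpha-1)\widetilde D_\alpha(\rho\|Q)$ and $\alpha=1/(1+s)$, so that $F(s)=-(1+s)\psi(\alpha)$. Under $G_s$, the cumulant generating function of $\ln(p/q)$, divided by $n$, tends to $\psi(\alpha+t)-\psi(\alpha)$ for $t$ near $0$. Chernoff's bound gives $n^{-1}\ln(p/q)\to\psi'(\alpha)$ in probability. The two limits are therefore $\alpha\psi'-\psi=F'(s)$ and $(\alpha-1)\psi'-\psi=F(s)-sF'(s)$. ∎

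## Appendix B. Upper bound on the certainty equivalent

Let $\Phi_k=e^{t_k\mathcal L_k/2}$, understood as a limit if $t_k=\infty$. Equation (1) and its adjoint give

$$
\Phi_k(Q_kA)=Q_k\Phi_k^\dagger(A),\qquad\Phi_k(AQ_k)=\Phi_k^\dagger(A)Q_k. \tag{B1}
$$

Thus $\Phi_k(Q_k)=Q_k$, and both $\Phi_k$ and $\Phi_k^\dagger$ preserve the set of operators commuting with $H_k$. The free evolution under $H_k$ acts trivially on such operators and can be omitted.

Averaged over measurement outcomes, stage $k$ is the channel $\mathcal K_k=\Phi_k^2\mathcal P_k$. Its entropy production on a state $\sigma$ is

$$
\Sigma_k(\sigma)=D(\sigma\|Q_k)-D(\mathcal K_k\sigma\|Q_k)\ge0 .
$$

We also set $\Sigma_{N+1}(\sigma)=D(\sigma\|Q)$. With $S$ the von Neumann entropy, the mean heat absorbed in stage $k$ is

$$
\operatorname{Tr}[H_k(\mathcal K_k\sigma-\sigma)]=S(\mathcal K_k\sigma)-S(\sigma)-\Sigma_k(\sigma). \tag{B2}
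$$

Summing over the outcomes in Eq. (2) gives

$$
\mathbb E\,e^{-rW}=\operatorname{Tr}\big[Q^{-r}\,\mathcal T_N\cdots\mathcal T_1(Q^rP)\big],\qquad \mathcal T_k\omega=Q_k^r\,\Phi_k^2\big(Q_k^{-r}\mathcal P_k\omega\big). \tag{B3}
$$

Each $\mathcal T_k$ preserves positive definiteness.

**Lemma 2.** *For a state $\sigma$ and a positive definite $\omega$, let $J(\sigma,\omega)=D(\sigma\|\omega)-rS(\sigma)$. For every real $r$ and $1\le k\le N$,*

$$
J(\mathcal K_k\sigma,\mathcal T_k\omega)\le J(\sigma,\omega)-r\Sigma_k(\sigma), \tag{B4}
$$

$$
J(\sigma,\mathcal T_k\omega)\le J(\sigma,\omega)+\Sigma_k(\sigma), \tag{B5}
$$

$$
-\ln\operatorname{Tr}[Q^{-r}\omega]\le J(\sigma,\omega)-r\Sigma_{N+1}(\sigma). \tag{B6}
$$

In Eq. (B4) the state $\sigma$ relaxes, and in Eq. (B5) it is held fixed. The latter is a tilted form of the entropy-difference lemma of Ref. [14].

*Proof.* Data processing under $\mathcal P_k$ gives, for $0\le k\le N$,

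$$
D(\mathcal P_k\sigma\|Q_k^{-r}\mathcal P_k\omega)\le D(\sigma\|\omega)-r\operatorname{Tr}[H_k\sigma]. \tag{B7}
$$

For $k=0$ the left side is at least $-\ln\operatorname{Tr}[Q^{-r}\omega]$. This proves Eq. (B6).

For $k\ge1$, put $\sigma'=\Phi_k\mathcal P_k\sigma$ and $\omega'=\Phi_k(Q_k^{-r}\mathcal P_k\omega)$. Both commute with $Q_k$. By data processing, $D(\sigma'\|\omega')$ and $D(\Phi_k\sigma'\|\Phi_k\omega')$ are each at most the right side of Eq. (B7). Since

$$
D(\mathcal K_k\sigma\|\mathcal T_k\omega)=D(\Phi_k\sigma'\|\Phi_k\omega')+r\operatorname{Tr}[H_k\mathcal K_k\sigma],
$$

Eq. (B2) yields Eq. (B4).

Finally, Eq. (B1) gives $\mathcal T_k\omega=Q_k^{1+r}\Phi_k^\dagger(Q_k^{-1}\omega')$, with commuting factors. The logarithm is operator concave, and $\Phi_k^\dagger$ is unital and completely positive. The operator Jensen inequality therefore gives

$$
\ln\mathcal T_k\omega\ge(1+r)\ln Q_k+\Phi_k^\dagger(\ln\omega'-\ln Q_k).
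$$

For $B$ commuting with $Q_k$ we have $\operatorname{Tr}[\sigma\Phi_k^\dagger(B)]=\operatorname{Tr}[\sigma'B]$. Hence

$$
D(\sigma\|\mathcal T_k\omega)\le\big[D(\sigma\|Q_k)-D(\sigma'\|Q_k)\big]+\big[D(\sigma'\|\omega')+r\operatorname{Tr}(H_k\sigma)\big].
$$

The first bracket is at most $\Sigma_k(\sigma)$, because $\mathcal K_k\sigma=\Phi_k\sigma'$. The second is at most $D(\sigma\|\omega)$. This proves Eq. (B5). ∎

**Upper bound in Theorem 1.** Let $r>0$, fix a state $\sigma$, and abbreviate $\Sigma_k=\Sigma_k(\sigma)$. We start from

$$
J(\sigma,Q^rP)=D(\sigma\|P)+rD(\sigma\|Q).
$$

Choose $j\in\{1,\dots,N+1\}$. Apply Eq. (B5) to the stages $k<j$, then Eq. (B4) to the stages $k\ge j$, and finally Eq. (B6). The entropy productions after index $j$ are nonnegative and may be dropped. By Eq. (B3),

$$
rW_{CE}\le D(\sigma\|P)+rD(\sigma\|Q)+\sum_{k<j}\Sigma_k-r\Sigma_j .
$$

Average these inequalities with weights $\pi_j=(1-\theta)\theta^{j-1}$ for $j\le N$ and $\pi_{N+1}=\theta^N$. For $k\le N$ we have $\sum_{j>k}\pi_j=\theta^k=r\pi_k$, so $\Sigma_1,\dots,\Sigma_N$ cancel. What remains is

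$$
rW_{CE}\le D(\sigma\|P)+r(1-\theta^N)D(\sigma\|Q).
$$

Taking $\sigma=G_{r_N}$ and using Eq. (A2) gives $rW_{CE}\le r_ND_{1/(1+r_N)}(P\|Q)$. ∎

## Appendix C. Protocol for a risk-averse agent

Fix an eigenbasis of $H_0$ and let $P(x)$ be the initial populations. Let $g>0$ satisfy $\sum_xQ(x)g(x)=1$. For $k=1,\dots,N+1$ define

$$
u_k=1+c_k\,g^{\beta_k},\qquad c_k=\theta^{k+r},\qquad\beta_k=1-\theta^{N+1-k}.
$$

Then $u_{N+1}\le2$ is a constant, and

$$
r\beta_1=r_N,\qquad(1+r)\beta_k-r\beta_{k+1}=1,\qquad c_k^{1+r}c_{k+1}^{-r}=\theta^k .
$$

In stage $k$, Alice thermalizes completely at $H_k=H_0-\ln u_k$. Additive constants in $H_k$ do not affect $W$. The occupied levels $x_0\sim P$ and $x_k\sim Qu_k/Z_k$ are independent, and the normalizations satisfy $Z_k\ge1$. The work is

$$
W=\ln u_1(x_0)+\sum_{k=1}^N\ln\frac{u_{k+1}(x_k)}{u_k(x_k)}-\ln u_{N+1}.
$$

The function $(a,b)\mapsto a^{1+r}b^{-r}$ is convex and homogeneous of degree one, hence subadditive. Therefore $u_k^{1+r}u_{k+1}^{-r}\le1+\theta^kg$, and

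$$
\mathbb E\,e^{-rW}\le2^r\,c_1^{-r}\Big(\sum_xP(x)g(x)^{-r_N}\Big)\prod_{k=1}^N(1+\theta^k).
$$

The product is at most $e^r$. Also $\ln(1/c_1)=(1+r)\ln(1+1/r)\le1+\ln(1+1/r)$. Thus

$$
W_{CE}\ge-\frac1r\ln\sum_xP(x)g(x)^{-r_N}-3-\ln\Big(1+\frac1r\Big).
$$

Choose a joint eigenbasis of $P$ and $Q$, and take $g=G_{r_N}/Q$. Equation (A1) completes the proof of Theorem 1. ∎

## Appendix D. Risk-seeking and risk-neutral agents

**The case $-1<r<0$.** At parameter $-1$, each $\mathcal T_k$ fixes the identity. Equation (B3) with initial state $Q$ then gives the Jarzynski equality $\sum_xQ(x)\mathbb E_xe^W=1$. Here $\mathbb E_x$ refers to starting in the joint eigenvector $x$ of $P$ and $Q$.

Thus $A(x)=Q(x)\mathbb E_xe^W$ is a distribution. Jensen's inequality gives $\mathbb E_xe^{|r|W}\le[A(x)/Q(x)]^{|r|}$. By the betting bound, every protocol satisfies

$$
W_{CE}\le D_{\frac1{1+r}}(P\|Q). \tag{D1}
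$$

Conversely, thermalize once at $Q_1=(G_r+Q)/2$ and leave any other stages idle. By Eq. (A1),

$$
\mathbb E\,e^{|r|W}=\Big(\sum_xP\,(Q_1/Q)^{|r|}\Big)\Big(\sum_xQ_1^{1-|r|}Q^{|r|}\Big)\ge\tfrac12\,e^{|r|D_{1/(1+r)}(P\|Q)} .
$$

Applied to $n$ copies, these bounds give the third line of Eq. (6).

**The case $r=0$: achievability.** Let $\rho_0=P_n$ and $\rho_k=\mathcal K_k\rho_{k-1}$. By Eqs. (2) and (B2), the loss of a protocol is

$$
\ell=D(P_n\|Q^{\otimes n})-\mathbb EW=\sum_{k=1}^{N+1}\Sigma_k(\rho_{k-1}). \tag{D2}
$$

Put $a_0=1$ and $a_k=1/\ln^{(N-k)}n$ for $1\le k\le N$, where $\ln^{(0)}n=n$. For large $n$ these numbers decrease with $k$. Thermalize completely at $Q_k=a_kP_n+(1-a_k)Q^{\otimes n}$.

For $k\le N$, data processing bounds the $k$th term of Eq. (D2) by the binary relative entropy of $a_{k-1}$ with respect to $a_k$. This is at most $a_{k-1}\ln(1/a_k)$, which equals $\ln^{(N)}n$ for $k=1$ and $1$ for $2\le k\le N$. By convexity, the last term is at most $a_NnK=K$. Hence

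$$
L_n\le\ln^{(N)}n+N-1+K .
$$

**The case $r=0$: converse.** We use the quantum substate theorem [18]. For states $\sigma,\tau$ with $D(\sigma\|\tau)<\infty$ and $0<\epsilon<1$, there is a state $\tilde\sigma$ with

$$
\|\sqrt\sigma\sqrt{\tilde\sigma}\|_1^2\ge1-\epsilon,\qquad\tilde\sigma\le\frac{e^{[D(\sigma\|\tau)+1]/\epsilon}}{1-\epsilon}\,\tau .
$$

Consider any protocol, with loss $\ell$. We first show that for a state $\sigma$ and $1\le k\le N+1$,

$$
\sigma\le e^y\rho_{k-1}\quad\Longrightarrow\quad\Sigma_k(\sigma)\le e^y(\ell+1). \tag{D3}
$$

Indeed, $\rho_{k-1}$ is a mixture of $\sigma$, with weight $e^{-y}$, and one other state. The relative entropy of a two-component mixture to a fixed state lies between the average relative entropy minus $\ln2$ and that average. Hence $\ell\ge\Sigma_k(\rho_{k-1})\ge e^{-y}\Sigma_k(\sigma)-\ln2$.

We now construct states $\sigma_k\le e^{y_k}\rho_k$, starting from $\sigma_0=P_n$ and $y_0=0$. Equation (B5) at $r=0$ and Eq. (D3) give

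$$
D(\sigma_{k-1}\|\rho_k)\le y_{k-1}+e^{y_{k-1}}(\ell+1).
$$

The substate theorem with parameter $\epsilon_k$ then supplies $\sigma_k$, with

$$
y_k=\frac{y_{k-1}+e^{y_{k-1}}(\ell+1)+1}{\epsilon_k}+\ln\frac1{1-\epsilon_k}.
$$

Fix $\delta\in(0,1)$ and take $\epsilon_1=1-\delta$. Take the other $\epsilon_k$ small enough, depending only on $\delta$ and $N$, that $\sigma_N$ has squared fidelity at least $\delta/4$ with $P_n$. This is possible by the triangle inequality for the Bures angle.

By Lemma 1 at $s=0$, the event $\ln(P_n/Q^{\otimes n})\ge nK/2$ has $P_n$-probability tending to one. Its $Q^{\otimes n}$-probability is at most $e^{-nK/2}$. By monotonicity of fidelity, its $\sigma_N$-probability is at least $\delta/8$ for large $n$. Data processing and Eq. (D3) give

$$
\frac{\delta nK}{16}-\ln2\le D(\sigma_N\|Q^{\otimes n})\le e^{y_N}(\ell+1).
$$

Since $\ell+2\le y_1\le\dots\le y_N$, there is a constant $C=C(\delta,N,K)$ such that

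$$
n\le Cy_Ne^{y_N},\qquad y_k\le Cy_{k-1}e^{y_{k-1}}\quad(2\le k\le N).
$$

Taking logarithms successively gives $y_1\ge(1-o(1))\ln^{(N)}n$, uniformly over protocols. Finally, $y_1=(\ell+2)/(1-\delta)+\ln(1/\delta)$. Since $\delta$ is arbitrary, this completes the proof of Theorem 2. ∎

## Appendix E. Derivation of the failure bound

**Lemma 3.** *Let $d\ge w\ge\ln2$. Suppose the initial state $\sigma$, not necessarily of full rank, commutes with $Q$ and satisfies $\sigma\le e^dQ$. Then every $N$-stage protocol obeys*

$$
\Pr(W<w)\ge\frac14\Big(\frac{e^{w-d}}{128N^2}\Big)^N. \tag{E1}
$$

*Proof.* We first record the heat in a classical register, which makes each stage unital. Related constructions appear in Refs. [14,19].

For matrix-valued functions of a real variable $z$, put

$$
\langle X\rangle=\int\operatorname{Tr}X(z)\,e^{-z}dz .
$$

Products, inequalities and spectral projectors are taken pointwise in $z$. Let $\Pi_E$ be the eigenprojectors of $H_k$, write $X_E=\Pi_EX\Pi_E$, and define

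$$
(\Psi_kX)(z)=\sum_{E,E'}\Pi_E\,\Phi_k^\dagger\big(X_{E'}(z+E'-E)\big)\,\Pi_E .
$$

This map is positive and unital. Equation (B1) gives

$$
\operatorname{Tr}[Y_E\Phi_k^\dagger(X_{E'})]=e^{E-E'}\operatorname{Tr}[\Phi_k^\dagger(Y_E)X_{E'}].
$$

Changing variables to $z'=z+E'-E$ shows that $\langle Y\,\Psi_kX\rangle=\langle(\Psi_kY)X\rangle$ for $X,Y\ge0$. In particular, $\Psi_k$ preserves $\langle\cdot\rangle$.

Start the register at $z=E_{\rm in}+U$, where $U\geq0$ is an independent exponential variable of mean one. Stage $k$ adds $E_k'-E_k$ to it. An extra measurement of $H_k$ halfway through the stage changes nothing, so the Heisenberg map of the stage is $\Psi_k^2$. Write the joint state of system and register after stage $k$ as $X_k(z)e^{-z}dz$. By the symmetry just proved, $X_k=\Psi_k^2X_{k-1}$.

Let $\Theta_v(z)$ be the projector onto $H_0\le z-v$. Then $X_0=\sigma Q^{-1}\Theta_0\le e^d$, and

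$$
\langle\Theta_w\rangle=\langle X_0\Theta_w\rangle=e^{-w}.
$$

By Eq. (2), the final value of $z-E_{\rm out}$ is $W+U$. Hence

$$
\Pr(W<w)\ge\langle X_N(1-\Theta_w)\rangle .
$$

Set $\epsilon=1/(64N^2)$, $a=\epsilon e^w/2$ and $\lambda=ae^{-d}\le\epsilon/2$. The claim is that $\Pr(W<w)\ge\lambda^N/4$. Starting from $Y_0=X_0$, we try to construct $Y_k$ with

$$
0\le Y_k\le e^d,\qquad\langle Y_k\rangle\le1,\qquad X_k\ge\lambda^kY_k,\qquad\langle|Y_k-Y_{k-1}|\rangle\le2\sqrt\epsilon. \tag{E2}
$$

Given $Y=Y_{k-1}$, let $Z=\Psi_kY$, and let $\Lambda$ be the projector onto $Z>a$. There are two cases.

*Case 1: $\langle Z(1-\Lambda)\rangle\ge\epsilon$.* Let

$$
Z'=\Psi_N^2\cdots\Psi_{k+1}^2\Psi_k\big(Z(1-\Lambda)\big).
$$

Then $0\le Z'\le a$, $\langle Z'\rangle\ge\epsilon$ and $X_N\ge\lambda^{k-1}Z'$. Also $\langle Z'\Theta_w\rangle\le ae^{-w}=\epsilon/2$. The failure probability is therefore at least $\lambda^{k-1}\epsilon/2\ge\lambda^N$, and the lemma follows.

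*Case 2: $\langle Z(1-\Lambda)\rangle<\epsilon$.* Put $M=\Psi_k\Lambda$, so that $0\le M\le1$ and $\langle Y(1-M)\rangle<\epsilon$. Define $Y_k=\sqrt M\,Y\sqrt M\le e^dM$. Since $Z\ge a\Lambda$,

$$
\Psi_k^2Y\ge aM\ge\lambda Y_k .
$$

The gentle measurement inequality [20] states that, for matrices $Y\ge0$ and $0\le M\le1$,

$$
\|Y-\sqrt MY\sqrt M\|_1\le2\sqrt{\operatorname{Tr}Y\;\operatorname{Tr}[Y(1-M)]}.
$$

Integrating it and applying the Cauchy–Schwarz inequality gives the last condition in Eq. (E2). The construction continues.

If Case 2 occurs at every stage, then

$$
\Pr(W<w)\ge\lambda^N\langle Y_N(1-\Theta_w)\rangle\ge\lambda^N\big(1-e^{-w}-2N\sqrt\epsilon\big)\ge\lambda^N/4 .
$$

This proves the lemma. ∎

## Appendix F. Reliability-constrained work extraction

**The protocol.** We divide the $n$-copy space into $m=\mathrm{poly}(n)$ classes $T_j$ that do not depend on $\rho$. Let $p_j$ and $q_j$ be their weights under $P_n$ and $Q^{\otimes n}$. For a classical engine we use the type classes, on which $P_n/Q^{\otimes n}=p_j/q_j$.

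For a quantum engine we follow Ref. [13]. In the Schur–Weyl decomposition $\bigoplus_\nu\mathcal U_\nu\otimes\mathcal V_\nu$, the number of summands and the dimensions of the $\mathcal U_\nu$ are polynomial in $n$. Permutation-invariant operators are block diagonal and act as the identity on each $\mathcal V_\nu$. The classes are the total-energy eigenspaces within each summand. On such a class, $Q^{\otimes n}$ is constant and $P_n\le p_j/\dim\mathcal V_\nu$. Hence $P_n/Q^{\otimes n}\le(\dim\mathcal U_\nu)\,p_j/q_j$.

In both cases, the bound on the likelihood ratio and data processing give

$$
0\le D_\alpha(P_n\|Q^{\otimes n})-D_\alpha(p\|q)\le O(\ln n)\qquad(\alpha>0). \tag{F1}
$$

Fix an orthonormal basis adapted to the classes, and let $T_1$ be a class with $q_1\ge1/m$. Put $b=1/(2Nm^2)$. Every basis vector has Gibbs weight at most $\|Q\|^n$, which is below $b$ for large $n$. We can therefore choose $Nm$ disjoint sets $B_{j,k}$ of basis vectors in $T_1$, each with Gibbs weight in $[b,2b]$.

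Alice lowers all levels outside $T_1$ by $nR$. In stage $k$ she lets each set $T_j\cup B_{j,k}$, for $j\ne1$, equilibrate internally, with no other transitions. After stage $N$ she restores $H_0$. This is a classical jump process in the chosen basis, so its work statistics depend only on the initial populations.

A system that starts in $T_j$ with $j\ne1$ delivers work $nR$ unless it remains in $T_j$ through all $N$ stages. Indeed, once it enters some $B_{j,k}$ it never moves again. At each stage it remains with probability at most

$$
\frac{e^{nR}q_j}{e^{nR}q_j+b}. \tag{F2}
$$

**Targets below $K$.** For every $s\in[0,N]$, Eq. (F2) gives

$$
\Pr(W<nR)\le\sum_jp_j\min\Big\{1,\frac{e^{nR}q_j}b\Big\}^N\le\Big(\frac{e^{nR}}b\Big)^s\sum_jp_jq_j^s .
$$

The minimum equals $1$ for $j=1$, so that class is counted as a failure. With $\alpha=1/(1+s)$,

$$
\sum_jp_jq_j^s\le\Big(\sum_jp_j^\alpha q_j^{1-\alpha}\Big)^{1+s}=e^{-sD_\alpha(p\|q)} .
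$$

By Eq. (F1), the failure exponent of this protocol is at least $\max_{0\le s\le N}[F(s)-sR]$.

For the converse, let $s$ attain this maximum. Since $F'(0)>R$, we have $s>0$ and $F'(s)\ge R$. Moreover, either $s=N$ or $F'(s)=R$. In both cases,

$$
N[F'(s)-R]=s[F'(s)-R]. \tag{F3}
$$

Apply Lemma 1 to $(P_n,Q^{\otimes n})$. Fix $\delta>0$, and let $\sigma$ be $G_s$ conditioned on both quantities in Eq. (A3) lying within $\delta$ of their limits. For large $n$,

$$
\sigma\le2e^{n[F'(s)+\delta]}Q^{\otimes n},\qquad\sigma\le2e^{n[F(s)-sF'(s)+\delta]}P_n .
$$

The failure probability is a positive linear function of the initial state. Lemma 3 with $w=nR$ therefore gives

$$
\limsup_{n\to\infty}-\frac1n\ln\varepsilon_n\le F(s)-sF'(s)+N[F'(s)-R]+(N+1)\delta .
$$

Letting $\delta\to0$ and using Eq. (F3) proves Eq. (7).

**Targets above $K$.** Let $\Gamma=\sup_{-1<s\le0}[F(s)-sR]$. For $-1<s<0$, Markov's inequality and Eq. (D1) show that every protocol satisfies

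$$
\Pr(W\ge nR)\le\exp\Big(snR-sD_{\frac1{1+s}}(P_n\|Q^{\otimes n})\Big).
$$

The success exponent is thus at least $\Gamma$.

For achievability, fix $s\in(-1,0)$ and $0<\delta<K$, and apply Lemma 1 to $(p,q)$. For large $n$, some class $j$ has tilted weight at least $1/(2m)$ and satisfies Eq. (A3) within $\delta$. Then

$$
p_j\ge\frac1{2m}e^{-n[F(s)-sF'(s)+\delta]},\qquad q_j\le e^{-n[F'(s)-\delta]} .
$$

Since $F'(s)\ge K$, this class is not $T_1$. By Eq. (F2), the first stage alone succeeds with probability at least $p_jb/(e^{nR}q_j+b)$. Letting $\delta\to0$, the success exponent of the protocol is at most

$$
F(s)-sF'(s)+\max\{R-F'(s),0\}.
$$

If $F'(s)=R$ for some $s\in(-1,0)$, this equals $F(s)-sR\le\Gamma$. Otherwise $F'<R$ throughout $(-1,0)$, and it equals

$$
F(s)-sR+(1+s)[R-F'(s)]\le\Gamma+(1+s)R .
$$

Letting $s\to-1$ proves Eq. (8) and completes the proof of Theorem 3. ∎
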